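# Estimating the monotone partially linear index model is NP-hard beyond an explicit correlation threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Xu and Otsu (2020) estimate the monotone partially linear single index model by a zero of a score function, and they exclude false zeros by a covariance condition. We ask whether identification alone suffices for a computable estimator when the number $p$ of covariates grows. Let $\kappa$ be the ratio of the largest to the smallest slope of the link. Let $\rho$ bound the correlation of the linear covariates with linear-plus-single-index functions of the other covariates. We assume bounded leverage, bounded link values, sub-Gaussian errors, and quadratic growth of the population least squares criterion.

If $\kappa<\infty$ and $\rho\le 2\sqrt\kappa/(1+\kappa)$, an iteration of the score estimates the linear coefficients at rate $(\sqrt{p/n}+n^{-1/3})\log n$ for $p=o(\sqrt n/\log n)$. It solves $n$ convex quadratic programs and needs no tuning parameter or initial estimate. For every larger $\rho$, we construct designs with dimension-free constants on which least squares still attains this rate. Unless NP = RP, no polynomial-time estimator is uniformly consistent on these designs, even for one coefficient and even if $p$ is an arbitrarily small power of $n$. The lower bound holds with Gaussian errors for every known, non-affine, efficiently computable link with a positive continuous derivative.

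## 1 Introduction

We study the cost of computing a consistent estimator in the monotone partially linear single index (PLSI) model

$$Y=X'\beta_0+\psi_0(Z'\alpha_0)+\epsilon,\qquad E[\epsilon|X,Z]=0, \tag{1}$$

from $n$ independent observations. Here $X\in\mathbb R^k$, $Z\in\mathbb R^d$, and $\psi_0$ belongs to the set $\mathcal M$ of nondecreasing functions on $\mathbb R$. The length of $\alpha_0$ can be absorbed by the link, and we leave it free.

The PLSI model goes back to Carroll *et al.* (1997). Building on Balabdaoui, Groeneboom and Hendrickx (2019), Xu and Otsu (2020, XO hereafter) used monotonicity to obtain a $\sqrt n$-consistent estimator without smoothing parameters. Their estimator is a zero-crossing of a discontinuous score. Its consistency rests on their Assumption A6, which requires a certain conditional covariance to be nonzero at every false parameter value. Their simulations start the search for the zero at the true value.

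One would like to replace A6 by identification and to remove the need for a good starting value. Both submodels of (1) suggest that this is possible. With $\alpha_0$ known, least squares is a convex problem (Huang, 2002). Without $X$, the Isotron of Kalai and Sastry (2009) and its successors (Kakade *et al.*, 2011; Gollakota *et al.*, 2023) learn the regression function in polynomial time, for Lipschitz links and arbitrary bounded designs.

We determine how far this improvement can go. The answer is governed by

$$\rho^*(\kappa)=\frac{2\sqrt\kappa}{1+\kappa},\qquad \rho^*(\infty)=0,$$

where $\kappa$ is the slope ratio of the link. Suppose $\kappa$ is finite and the correlation between the two blocks of covariates, as defined in A3 below, is at most $\rho^*(\kappa)$. Then an iteration of the XO score started at zero is consistent under boundedness and identification conditions (Theorem 1). If any larger correlation is allowed, there are designs satisfying the same conditions on which it is NP-hard, under randomized reductions, to find the sign of a coefficient equal to $\pm1$ (Theorem 2). In the worst case over designs, the score therefore tolerates as much correlation as any polynomial-time method can. The threshold is sharp for each link covered by both theorems, and not only for a least favorable one.

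The closest lower bounds we know are of three kinds. Damian *et al.* (2024) found computational gaps in Gaussian single index models; these concern non-monotone links and restricted classes of algorithms. Šíma (2002) and Diakonikolas *et al.* (2022) proved hardness for a monotone link when the responses need not follow the model. Exact fitting is NP-hard for two-component regression mixtures (Yi, Caramanis and Sanghavi, 2014) and for sums of two rectified linear units (Goel *et al.*, 2021). Like these last reductions, ours encodes Boolean variables in regression coefficients. Our model, however, has a single monotone nonlinearity, is correctly specified, and is identified with a dimension-free constant. In deriving a statistical lower bound from a worst-case complexity assumption, we follow Zhang, Wainwright and Jordan (2014).

Section 2 gives the estimator and the two theorems. Section 3 evaluates the threshold in examples. The proofs are in the appendices.

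## 2 Main results

### 2.1 Estimation method

For $\alpha\in\mathbb R^d$, let

$$(\hat\beta_\alpha,\hat\psi_\alpha)\in\arg\min_{\beta\in\mathbb R^k,\ \psi\in\mathcal M}\ \sum_{i=1}^n\{Y_i-X_i'\beta-\psi(Z_i'\alpha)\}^2, \tag{2}$$

and let $r_i(\alpha)$ be the residuals. Any minimizer may be used. The first-order condition in $\beta$ sets the first block of the XO score to zero. The second block is $n^{-1}\sum_iZ_ir_i(\alpha)$, multiplied by the Jacobian of their parametrization of the sphere.

We use this vector as an Isotron step. Let $S_Z^+$ be the Moore–Penrose inverse of the sample covariance matrix of $Z$, and define

$$\alpha^{(1)}=0,\qquad \alpha^{(j+1)}=\alpha^{(j)}+S_Z^+\frac1n\sum_{i=1}^nZ_ir_i(\alpha^{(j)}),\qquad \hat\beta=\frac1n\sum_{j=1}^n\hat\beta_{\alpha^{(j)}}. \tag{3}$$

Problem (2) is a convex quadratic program that depends on $\alpha$ only through the ordering of the $Z_i'\alpha$. Hence (3) takes polynomial time on rational data (Kozlov, Tarasov and Khachiyan, 1980). As is customary, we analyze it on unrounded data.

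Our benchmark is the least squares estimator $\hat\beta_{LS}$, which also minimizes (2) over $\alpha$.

### 2.2 Properties of the estimators

Write $\Sigma=\mathrm{Var}(X)$, $\|b\|_\Sigma^2=b'\Sigma b$, and

$$\eta=\left(\frac{k+d+n^{1/3}}{n}\right)^{1/2}\log n .$$

We take $k,d\ge1$ and $n\ge3$. The assumptions involve constants $K<\infty$, $\lambda\in(0,1]$, $\rho\in[0,1]$ and $\kappa\in[1,\infty)$.

**Assumption.**

**A1** *$\Sigma$ is nonsingular. Almost surely, $(X-EX)'\Sigma^{-1}(X-EX)\le Kk$, $|\psi_0(Z'\alpha_0)|\le K$, and $E[e^{s\epsilon}|X,Z]\le e^{Ks^2}$ for all real $s$.*

**A2** *For all $\beta$, $\alpha$ and $\psi\in\mathcal M$,*
$$E\{X'(\beta-\beta_0)+\psi(Z'\alpha)-\psi_0(Z'\alpha_0)\}^2\ge\lambda\|\beta-\beta_0\|_\Sigma^2 .$$

**A3** *$|\mathrm{Corr}(X'b,\ Z'a+\psi(Z'\alpha))|\le\rho$ for all $b,a,\alpha$ and $\psi\in\mathcal M$ for which the correlation is defined.*

**A4** *For some $\ell>0$, all difference quotients of $\psi_0$ lie in $[\ell,\kappa\ell]$.*

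A2 is a quantitative identification condition: the population least squares criterion grows quadratically away from $\beta_0$. A3 concerns the design only. When $E[X|Z]$ is affine, the smallest admissible $\rho$ is the first canonical correlation between $X$ and $Z$. No smoothness of the design is required.

**Theorem 1.** *Suppose A1 and A2 hold.*

*(i) There are $c,C>0$, depending only on $(K,\lambda)$, such that if $k\eta^2\le c$, then $\|\hat\beta_{LS}-\beta_0\|_\Sigma\le C\eta$ with probability at least $1-C/n$.*

*(ii) Suppose A3 and A4 also hold and $\rho\sqrt{1-\lambda}<\rho^*(\kappa)$, which is the case whenever $\rho\le\rho^*(\kappa)$. Then the same conclusion holds for $\hat\beta$ in (3), with constants depending only on $(K,\lambda,\rho,\kappa)$.*

**Remark 1.** [Where the threshold comes from] For a candidate $(\alpha,\psi)$, put

$$\Delta=\psi_0(Z'\alpha_0)-\psi(Z'\alpha),\qquad T=Z'\alpha_0-\psi_0^{-1}(\psi(Z'\alpha)).$$

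Rescale $\alpha_0$ so that $\ell=1$. Then $(\Delta-T)(\kappa T-\Delta)\ge0$ pointwise. In any $L_2$ space, it follows that $(1+\kappa)\langle\Delta,T\rangle\ge\|\Delta\|^2+\kappa\|T\|^2$, and so

$$\langle\Delta,T\rangle\ge\rho^*(\kappa)\|\Delta\|\|T\|. \tag{4}$$

This is the classical inequality of Cassels and Kantorovich. It says that the angle between $\Delta$ and $T$ is at most $\arccos\rho^*(\kappa)$. The score points towards $\alpha_0$ as long as partialling out $X$ leaves this angle acute.

By A3, the angle between $T$ and any $(X-EX)'b$ is at least $\arccos\rho$. Thus, for $\rho<\rho^*(\kappa)$, A3 and A4 already imply A2 with $\lambda=\sin^2(\arccos\rho-\arccos\rho^*(\kappa))$.

### 2.3 Lower bound

A *polynomial-time estimator* is a randomized Turing machine that reads binary digits of the observations and runs in time polynomial in $n+k+d$. A link is *efficiently computable* if, on each bounded interval, it can be evaluated to accuracy $2^{-m}$ in time polynomial in $m$. The standard conjecture NP $\ne$ RP says that Boolean satisfiability has no randomized polynomial-time algorithm.

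**Theorem 2.** *Let $\psi_0:\mathbb R\to\mathbb R$ be non-affine and efficiently computable, with a positive continuous derivative. Put $\kappa=\sup\psi_0'/\inf\psi_0'\in(1,\infty]$, and let $\rho^*(\kappa)<\rho<1$. There are constants $K<\infty$ and $\lambda>0$, and a family $\mathcal P$ of distributions of varying dimension satisfying (1), with the following properties.*

*(i) Every member of $\mathcal P$ has link $\psi_0$, has $\epsilon\sim N(0,1)$ independent of $(X,Z)$, and satisfies A1–A3 with the constants $(K,\lambda,\rho)$. Its first coefficient $\beta_{0,1}$ equals $1$ or $-1$, and $|b_1|\le K\|b\|_\Sigma$ for all $b$.*

*(ii) Unless NP = RP, every polynomial-time estimator $\tilde\beta_1$ satisfies, for every $\xi>0$,*

$$\limsup_{n\to\infty}\ \sup_{P\in\mathcal P:\ k+d\le n^\xi}P\{|\tilde\beta_1-\beta_{0,1}|\ge1\}\ge\frac12 .$$

The value $1/2$ is attained by guessing the sign at random. In contrast, for $\xi\le1/3$, Theorem 1(i) shows that least squares estimates $\beta_{0,1}$ with error $O_p(n^{-1/3}\log n)$ uniformly over the same distributions.

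**Remark 2.** [Idea of the construction] Consider the odd and even parts of the link around a point $u$:

$$A(u,t)=\frac{\psi_0(u+t)-\psi_0(u-t)}2,\qquad B(u,t)=\frac{\psi_0(u+t)+\psi_0(u-t)}2 .$$

For both $x=1$ and $x=-1$,

$$xA(u,t)+\psi_0(u-xt)=B(u,t). \tag{5}$$

Observations of this form reveal that a coefficient outside the link and a coefficient inside it have absolute value one and opposite signs. They do not reveal which of the two is positive. Linear equations in the unknown signs can then encode a satisfiability problem.

For small $t$ we have $A\approx\psi_0'(u)t$. By choosing the law of $u$, the correlation of $A$ with $t$ can be brought arbitrarily close to $\rho^*(\kappa)$. Most of the proof consists of showing that no other index function raises this correlation appreciably or destroys identification.

**Remark 3.** [Inference] Unless NP = RP, no polynomial-time confidence interval for $\beta_{0,1}$ can have both asymptotic coverage 95% and vanishing length uniformly over the distributions in (ii). Its midpoint would contradict the theorem. This includes bootstrap intervals.

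**Remark 4.** [Scope] Theorem 2 is a worst-case statement in growing dimension, so it does not conflict with the fixed-dimensional results of XO. We do not claim that our designs satisfy their list of assumptions. The designs are bounded but have no joint density. Like XO, we do not impose the stronger condition of Robinson (1988) that $E\,\mathrm{Var}(X|Z)$ be nonsingular, and it fails in our examples.

The constants $(K,\lambda)$ depend on $\rho$ and $\psi_0$. For finite $\kappa$, dependence on $\rho$ is unavoidable, because Theorem 1(ii) applies whenever $\lambda>1-\rho^*(\kappa)^2/\rho^2$.

## 3 Examples

In the first simulation design of XO, the link is $u^3$ and the index ranges over $[\sqrt2,2\sqrt2]$. Continue this link along its tangents outside that interval. Its slopes run from 6 to 24, so $\kappa=4$ and the threshold is $4/5$. Theorem 1(ii) covers every design satisfying A1–A3 with $\rho\le0.8$. Theorem 2 supplies hard designs for each $\rho\in(0.8,1)$.

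For the logistic link, $\kappa=\infty$ and the threshold is zero. An arbitrarily weak dependence between the two blocks of covariates then permits hard designs, even when the link is known.

For an affine link, $\kappa=1$ and the threshold is one. There is no hard regime, as expected for linear regression.

## A Proof of Theorem 1

**Notation.** Let $\mathbb P_n$ be the empirical measure, with inner product $\langle\cdot,\cdot\rangle_n$ and norm $\|\cdot\|_n$. Let $\|\cdot\|_P$ be the $L_2(P)$ norm and $|\cdot|$ the Euclidean norm. Constants $c,C$ may change between lines and depend only on the quantities allowed in the theorem.

The estimators are equivariant under invertible affine maps of $X$ and unaffected by shifts of $Y$. We may therefore assume $EX=0$, $\Sigma=I$ and $|X|^2\le Kk$.

Let $\Pi$ and $H$ be the orthogonal projections in $\mathbb R^n$ onto the columns of $X$ and onto the sample-centered columns of $Z$, respectively. Put $U=Z'\alpha_0$. For a nondecreasing function $W$ of $U$ with $|W|\le K$, define

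$$\mathcal D(W)=\{W-h(Z'\alpha):\alpha\in\mathbb R^d,\ h\in\mathcal M\}.$$

We work on the event on which Lemmas 1 and 2 of Section A.3 hold for the choices of $W$ made below.

### A.1 Proof of part (i)

For bounded $\Delta\in\mathcal D(\psi_0(U))$, A2 gives

$$(1-\lambda)|b|^2+2b'E[X\Delta]+\|\Delta\|_P^2\ge0\quad\text{for all }b.$$

Hence $|E[X\Delta]|\le\sqrt{1-\lambda}\,\|\Delta\|_P$. By Lemma 2, for any fixed small $\zeta>0$,

$$\|\Pi\Delta\|_n\le(\sqrt{1-\lambda}+\zeta)\|\Delta\|_n+C\eta\quad\text{for all }\Delta\in\mathcal D(\psi_0(U)). \tag{6}$$

Let $\Delta$ correspond to the least squares fit, and put $e=X'(\beta_0-\hat\beta_{LS})+\Delta$. Since $(I-\Pi)e=(I-\Pi)\Delta$, we have $\|\Delta\|_n\le\|e\|_n+\|\Pi\Delta\|_n$. With $\zeta$ small, (6) yields $\|\Delta\|_n\le C(\|e\|_n+\eta)$.

Optimality gives $\|\epsilon+e\|_n\le\|\epsilon\|_n$. By Lemma 1,

$$\|e\|_n^2\le2\|\Pi\epsilon\|_n\|e-\Delta\|_n+2|\langle\epsilon,\Delta\rangle_n|\le C\eta(\|e\|_n+\eta).$$

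Thus $\|e\|_n+\|\Delta\|_n\le C\eta$. The first bound in Lemma 2 now gives $|\hat\beta_{LS}-\beta_0|\le2\|e-\Delta\|_n\le C\eta$. ∎

### A.2 Proof of part (ii)

Rescale $\alpha_0$ so that $\ell=1$. Then $W=U-\psi_0^{-1}(0)$ satisfies $|W|\le K$. By A3 and Lemma 2,

$$\|\Pi T\|_n\le(\rho+\zeta)\|T\|_n+C\eta\quad\text{for all }T\in\mathcal D(W). \tag{7}$$

Fix $\zeta$ so that $2\gamma:=\rho^*(\kappa)-(\rho+\zeta)(\sqrt{1-\lambda}+\zeta)>0$. The test function $\psi_0^{-1}(g)$ and the telescoping argument below are those of Kalai and Sastry (2009).

**Step 1: Optimality conditions.** Fix $\alpha$, and write $g=\hat\psi_\alpha(Z'\alpha)$ and $r=r(\alpha)$. Then

$$\Pi r=0,\qquad \langle r,F(g)\rangle_n=0\ \text{ for every function }F,\qquad \langle r,Z'\alpha\rangle_n\le0. \tag{8}$$

The second relation holds because $g+sF(g)$ is monotone in the sample index values for small $|s|$. The third holds because $g+sZ'\alpha$ is monotone for $s\ge0$.

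Put $\Delta=\psi_0(U)-g$ and $T=U-\psi_0^{-1}(g)$, so that $\|T\|_n\le\|\Delta\|_n\le\kappa\|T\|_n$. From $\Pi r=0$ we get

$$r=(I-\Pi)(\epsilon+\Delta),\qquad X'(\hat\beta_\alpha-\beta_0)=\Pi(\epsilon+\Delta).$$

By Lemmas 1 and 2,

$$\|Hr\|_n\le\kappa\|T\|_n+C\eta,\qquad|\hat\beta_\alpha-\beta_0|\le C(\|T\|_n+\eta). \tag{9}$$

**Step 2: The score points towards $\alpha_0$.** By (8),

$$\langle r,U\rangle_n=\langle r,T\rangle_n=\langle\Delta,T\rangle_n-\langle\Pi\Delta,\Pi T\rangle_n+\langle\epsilon-\Pi\epsilon,T\rangle_n .$$

Apply (4) to the first term, (6) and (7) to the second, and Lemma 1 to the third. Simultaneously for all $\alpha$,

$$\langle r,U\rangle_n\ge2\gamma\|\Delta\|_n\|T\|_n-C\eta(\|T\|_n+\eta)\ge\gamma\|T\|_n^2-C\eta^2. \tag{10}$$

**Step 3: Conclusion.** Let $r_j$ and $T_j$ correspond to $\alpha^{(j)}$, and let $v_j$ be the sample-centered version of $Z'\alpha^{(j)}$. Then $v_1=0$ and $v_{j+1}=v_j+Hr_j$.

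Put $v^*=\gamma^{-1}(\kappa^2+1)(U-\mathbb P_nU)$. This vector lies in the range of $H$ and has $\|v^*\|_n\le C$. By (8)–(10),

$$\|v_{j+1}-v^*\|_n^2-\|v_j-v^*\|_n^2=2\langle r_j,v_j-v^*\rangle_n+\|Hr_j\|_n^2\le-2\|T_j\|_n^2+C\eta^2 .$$

Summing over $j\le n$ gives $n^{-1}\sum_j\|T_j\|_n^2\le C\eta^2$. The result follows from (9) and Jensen's inequality. ∎

### A.3 Lemmas

Let $\bar W$ be $W$ rounded to one of $J=\lceil n^{1/3}\rceil$ points of $[-K,K]$, with $|W-\bar W|\le K/J\le K\eta$.

We use the standard fact that $m$ linear forms on $\mathbb R^d$ have at most $(2m+1)^d$ sign patterns. Consequently, as $\alpha$ varies, the values $Z_i'\alpha$ have at most $n^{2d}$ orderings, ties included.

**Lemma 1.** *Under A1, with probability at least $1-C/n$, we have $\|\Pi\epsilon\|_n+\|H\epsilon\|_n\le C\eta$ and*

$$|\langle\epsilon,f\rangle_n|\le C\eta(\|f\|_n+\eta)\quad\text{for all }f\in\mathcal D(W).$$

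*Proof.* Condition on the covariates. Let $\mathcal V$ be a finite set of vectors with $\|v\|_n\le3$ and $\log|\mathcal V|\le Cn\eta^2$. A union bound gives $\max_{v\in\mathcal V}|\langle\epsilon,v\rangle_n|\le C\eta$ with probability at least $1-1/n$. Taking $1/2$-nets of the unit spheres in the ranges of $\Pi$ and $H$ proves the first claim. Taking a single vector gives $|\langle\epsilon,W-\bar W\rangle_n|\le C\eta^2$.

It remains to treat vectors $v$ with $\|v\|_n=1$ that are positive multiples of some $\bar W-h(Z'\alpha)$. On each level set of $\bar W$, such a vector is nonincreasing in $Z_i'\alpha$. Also $|v_i|\le\sqrt n$. Consider the grid $\{0,\pm1,\pm2,\pm4,\dots\}$, stopped once it covers $[-\sqrt n,\sqrt n]$. It has $G\le C\log n$ points.

For $\omega\in(0,1)$, round a number $y$ between consecutive grid points $y_-<y_+$ upwards if $y-y_->\omega(y_+-y_-)$, and downwards otherwise. This map is nondecreasing in $y$. Its average over $\omega$ is $y$, and its absolute value is at most $1+2|y|$.

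Thus $v$ is an average of grid-valued vectors with the same monotonicity and with norm at most 3. Given the ordering, such a vector is determined by how often it takes each value on each level set of $\bar W$. There are therefore at most $n^{2d}(n+1)^{JG}$ of them. The logarithm of this number is at most $Cn\eta^2$, so the union bound applies. ∎

**Lemma 2.** *Suppose A1 holds and, for some $\varrho\le1$, $|E[Xf]|\le\varrho\|f\|_P$ for all bounded $f\in\mathcal D(W)$. For each $\zeta\in(0,1)$ there are $c,C$, depending only on $(K,\zeta)$, such that the following holds. If $k\eta^2\le c$, then with probability at least $1-C/n$,*

$$\|\mathbb P_nXX'-I\|_{op}\le C\eta,\qquad\|\Pi f\|_n\le(\varrho+\zeta)\|f\|_n+C\eta\quad\text{for all }f\in\mathcal D(W).$$

*Proof.* By the matrix Bernstein inequality (Tropp, 2012), the probability that $\|\mathbb P_nXX'-I\|_{op}>s$ is at most $2k\exp\{-cns^2/(Kk)\}$ for $s\le1$. This gives the first bound. It also gives $E\|\mathbb P_nXX'\|_{op}\le C$.

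We need two further uniform bounds. First, with probability at least $1-1/n$,

$$\sup_{S}|(\mathbb P_n-P)X1\{Z\in S\}|\le C\eta, \tag{11}$$

where $S$ ranges over half-spaces and $\mathbb R^d$. To see this, symmetrize and take the maximum over the at most $(n+1)n^{2d}$ sample traces of $S$ and a $1/2$-net of the unit sphere in $\mathbb R^k$. Each resulting Rademacher average is conditionally sub-Gaussian with variance parameter at most $\|\mathbb P_nXX'\|_{op}/n$. The expectation of the supremum is therefore at most $C\eta$. One observation changes the supremum by at most $2\sqrt{Kk}/n$, so the bounded differences inequality gives (11).

Second, let $\mathcal S$ be the class of sets $\{|\bar W-h(Z'\alpha)|>s\}$ with $h\in\mathcal M$, $\alpha\in\mathbb R^d$ and $s\ge0$. It has at most $N=(2n)^{2d}(2n+1)^{2J}$ traces on $2n$ points. We use the relative Vapnik–Chervonenkis inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). It states that, with probability at least $1-1/n$, every $S\in\mathcal S$ satisfies

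$$P(S)-\mathbb P_n(S)\le2\sqrt{P(S)\log(4nN)/n}\le C\eta\sqrt{P(S)}.$$

Suppose $\bar f=\bar W-h(Z'\alpha)$ is bounded by $D$. Integrate this inequality against $2s\,ds$ on $[0,D]$ and apply the Cauchy–Schwarz inequality. We obtain $\|\bar f\|_P^2-\|\bar f\|_n^2\le CD\eta\|\bar f\|_P$, and hence

$$\|\bar f\|_P\le\|\bar f\|_n+CD\eta. \tag{12}$$

Now take any $f=W-h(Z'\alpha)$ and put $\Lambda=4\sqrt{Kk}/\zeta$. Clip $h$ at $\pm(K+\Lambda\|f\|_n)$, and let $f_1$ be the resulting member of $\mathcal D(W)$. Then

$$|f_1|\le|f|,\qquad|f_1|\le D:=2K+\Lambda\|f\|_n,\qquad|f-f_1|\le|f|1\{|f|>\Lambda\|f\|_n\}.$$

The last inequality gives $|\mathbb P_nX(f-f_1)|\le\zeta\|f\|_n/4$. Both terms of $f_1$ are bounded monotone functions of an index. Integrating (11) over their level sets gives $|(\mathbb P_n-P)Xf_1|\le CD\eta$. By (12), $\|f_1\|_P\le\|f\|_n+CD\eta$. Therefore

$$|\mathbb P_nXf|\le(\varrho+\zeta/4+C\Lambda\eta)\|f\|_n+C\eta .$$

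Finally, $\|\Pi f\|_n\le(1+C\eta)|\mathbb P_nXf|$. Both $\eta$ and $\Lambda\eta$ are arbitrarily small when $c$ is small, which proves the claim. ∎

## B Proof of Theorem 2

### B.1 Construction and reduction

Fix $\rho_1\in(\rho^*(\kappa),\rho)$. Take the density $\nu$ on the interval $I$ and the constants $\tau,R$ from Lemma 3 in Section B.2. Choose a rational $L\ge\max_{u\in I}|u|+R\tau$. An unsubscripted norm $\|\cdot\|$ is the $L_2$ norm for independent $u\sim\nu$ and $t\sim\mathrm{Unif}[-\tau,\tau]$. Constants depend only on $\psi_0$ and $\rho$.

**Step 1: The distributions.** Take any system $(\pi,w_l,r_l)$ produced by Lemma 4, with solution $x^*\in\{-1,1\}^k$. Set

$$d=k+1,\qquad\beta_0=x^*,\qquad\alpha_0=(1,-x^*).$$

Let $\delta>0$ be a small rational constant, chosen in Step 2, and put $p_0=1-\delta-\delta^2$. Let $e_j$ be the $j$-th unit vector of $\mathbb R^k$. Each observation is of one of three types, and all listed draws are independent.

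| Type | Probability | Draws | $X$ | $Z$ | $f_0$ |
|---|---|---|---|---|---|
| 0 | $p_0$ | $u\sim\mathrm{Unif}[-L,L]$ | $0$ | $(u,0)$ | $\psi_0(u)$ |
| 1 | $\delta$ | $j\sim\pi$, $u\sim\nu$, $t\sim\mathrm{Unif}[-\tau,\tau]$ | $A(u,t)e_j$ | $(u,te_j)$ | $B(u,t)$ |
| 2 | $\delta^2$ | uniform $l\le M$, uniform sign $\sigma$ | $\sigma w_l$ | $0$ | $\sigma r_l+\psi_0(0)$ |

Put $Y=f_0+\epsilon$, where $\epsilon$ is an independent standard normal variable. By (5) and $w_l'x^*=r_l$, we have $f_0=X'\beta_0+\psi_0(Z'\alpha_0)$ in every row. Thus (1) holds, although the table does not involve $x^*$. Let $\mathcal P$ consist of all these distributions.

Since $A$ is odd in $t$, $EX=0$. By Lemma 4(a),

$$\delta\|A\|^2\|b\|_\pi^2\le\|b\|_\Sigma^2\le C\|b\|_\pi^2. \tag{13}$$

Because $\pi_1=1/2$, this gives $|b_1|\le C\|b\|_\Sigma$. Because $\pi_j\ge1/(2k)$ and $|X|\le C$, it also gives $X'\Sigma^{-1}X\le Ck$. Finally, $|Z'\alpha_0|\le L$. Hence A1 holds with a dimension-free $K$.

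**Step 2: Verify A3.** We prove the bound for every square-integrable $T=Z'a+h(Z'\alpha)$, with $h$ merely measurable. Write $a=(a_u,a_1,\dots,a_k)$, and similarly for $\alpha$. Let $\|\cdot\|_{(0)}$ be the $L_2$ norm given type 0. Let $\|\cdot\|_{(j)}$ and $E_{(j)}$ refer to type 1 with coordinate $j$.

If $|s|\le R$, then $u+st$ lies in $[-L,L]$ and has density at most $\sup\nu$. With $C_1=(2L\sup\nu)^{1/2}$, every measurable $G$ therefore satisfies

$$\|G(u+st)\|\le C_1\|G(u)\|_{(0)}. \tag{14}$$

We claim that, for every $j$,

$$|E_{(j)}[AT]|\le\|A\|\{\rho_1\|T\|_{(j)}+2C_1\|T\|_{(0)}\}. \tag{15}$$

If $\alpha_u=0$, then on coordinate $j$ we have $T=a_uu+g(t)$ for some $g$, and Lemma 3(a) applies. Otherwise, absorb a factor into $h$ so that $\alpha_u=1$. There are two cases.

- If $|\alpha_j|>R$, then $T$ has the form $qu+g(t+u/\alpha_j)$. Again Lemma 3(a) applies.
- If $|\alpha_j|\le R$, put $G(v)=a_uv+h(v)$. Then $T=G(u)$ on type 0, and $T=qt+G(u+\alpha_jt)$ on coordinate $j$, where $q=a_j-a_u\alpha_j$. By (14), the second summand has norm at most $C_1\|T\|_{(0)}$. Hence $\|qt\|\le\|T\|_{(j)}+C_1\|T\|_{(0)}$. Apply Lemma 3(a) to the first summand and the Cauchy–Schwarz inequality to the second.

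This proves (15). Multiply (15) by $\delta\pi_j|b_j|$ and sum over $j$. Type 0 contributes nothing to $E[(X'b)T]$. By Lemma 4(a), type 2 contributes at most $\delta\sqrt{C_0}\|b\|_\pi\|T\|_P$. The Cauchy–Schwarz inequality and (13) then give

$$|E[(X'b)T]|\le\left\{\rho_1+2C_1\sqrt{\delta/p_0}+\frac{\sqrt{C_0\delta}}{\|A\|}\right\}\|b\|_\Sigma\|T\|_P .$$

Choose $\delta$ so small that the expression in braces is at most $\rho$. Centering $T$ only shifts $h$, so A3 follows.

**Step 3: Verify A2.** Let $\psi$ be any measurable function, and suppose that $Q=\|X'\beta+\psi(Z'\alpha)-f_0\|_P$ is finite. By (13), it suffices to prove

$$\|\beta-x^*\|_\pi\le CQ. \tag{16}$$

Step 2 gives $Q\ge\sqrt{1-\rho^2}\,\|\beta\|_\Sigma-\|f_0\|_P$, so $\|\beta-x^*\|_\pi\le C(1+Q)$. If $\alpha_u=0$, the candidate regression is constant on type 0. Then $Q\ge c$, and (16) follows.

Otherwise, normalize $\alpha_u=1$ and put $G=\psi-\psi_0$. Types 0 and 2 give, respectively,

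$$\|G(u)\|_{(0)}\le CQ,\qquad\frac1M\sum_l(w_l'\beta-r_l)^2\le CQ^2, \tag{17}$$

where the second bound uses the symmetry of $\sigma$.

Let $Q_j=\|\beta_jA-B+\psi(u+\alpha_jt)\|$, so that $\sum_j\pi_jQ_j^2\le Q^2/\delta$. Let $x_j\in\{-1,1\}$ be nearest to $\beta_j$. If $|\alpha_j|>R$, Lemma 3(b) gives $(\beta_j-x_j)^2\le CQ_j^2$. If $|\alpha_j|\le R$, Lemma 3(c), (14) and (17) give $(\beta_j-x_j)^2\le C(Q_j^2+Q^2)$. Hence $\|\beta-x\|_\pi\le CQ$.

By Lemma 4(a) and (17), $M^{-1}\sum_l(w_l'x-r_l)^2\le CQ^2$. Lemma 4(b) now gives $\|x-x^*\|_\pi\le CQ$. This proves (16), and completes the proof of part (i).

**Step 4: The reduction.** Suppose the inequality in (ii) fails for some estimator and some $\xi$. Then, for some $\gamma>0$ and all large $n$, the sign of $\tilde\beta_1$ equals $\beta_{0,1}$ with probability at least $1/2+\gamma$ whenever $k+d\le n^\xi$.

Let $\mathcal C$ be a Boolean circuit with exactly one satisfying input. For an input position $i$, let $\mathcal C_+$ and $\mathcal C_-$ be its conjunctions with the conditions that bit $i$ is true and false, respectively. Apply Lemma 4 to this pair. Choose a sufficiently large $n\ge(k+d)^{1/\xi}$ that is polynomial in the circuit size, and simulate $n$ observations from the table.

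The estimator reads only polynomially many digits. These can be simulated in polynomial time, with total variation error below $\gamma/2$. Indeed, $\psi_0$ is efficiently computable. Given the discrete draws, every coordinate is a known integer, a normal variable with unit variance, or a bounded variable with bounded density. For the coordinate $A(u,t)$, the density is bounded because $\partial_tA$ is bounded away from zero. Computing polynomially many extra digits therefore determines the required ones, except with exponentially small probability.

The sign of $\tilde\beta_1$ thus gives bit $i$ with probability at least $1/2+\gamma/2$. Repetition and majority voting recover every bit, and the result can be checked on $\mathcal C$. Valiant and Vazirani (1986) proved that NP = RP if a randomized polynomial-time algorithm finds the satisfying input of every uniquely satisfiable circuit. This proves (ii). ∎

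### B.2 Lemmas

**Lemma 3.** *Let $\psi_0$ be as in Theorem 2 and let $\rho^*(\kappa)<\rho_1<1$. There exist a density $\nu$ that is a positive rational step function on a compact interval $I$, a rational $\tau>0$, and constants $R\ge1$ and $c>0$, such that the following hold for all real $q,b$ and all measurable $g$ for which the norms are finite.*

*(a) If $|s|\le1/R$, then $|E[A\{qu+g(t+su)\}]|\le\rho_1\|A\|\,\|qu+g(t+su)\|$.*

*(b) If $|s|\le1/R$, then $\|bA-B+g(t+su)\|^2\ge c(1+b^2)$.*

*(c) If $|a|\le R$, then $\|bA-B+\psi_0(u-at)\|^2\ge c\min_{x=\pm1}\{(b-x)^2+(a-x)^2\}$.*

*Proof.* Choose points $u_1,u_2$ whose slopes $d_i=\psi_0'(u_i)$ satisfy $2\sqrt{d_1d_2}/(d_1+d_2)<\rho_1$. Give them masses $d_2/(d_1+d_2)$ and $d_1/(d_1+d_2)$. Under this law,

$$\frac{E\psi_0'(u)}{\{E\psi_0'(u)^2\}^{1/2}}=\frac{2\sqrt{d_1d_2}}{d_1+d_2}<\rho_1 .$$

Approximate the law by a density $\nu$ of the required form, keeping the ratio on the left below $\rho_1$. In particular, $\psi_0'$ is not constant on $I$.

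Let $E_s$ denote conditional expectation given $t+su$. As $\tau\to0$, we have $A(u,t)=t\{\psi_0'(u)+o(1)\}$ uniformly. We can therefore fix $\tau$ so that

$$\|E_0A\|<\rho_1\|A\|. \tag{18}$$

For every continuous $F(u,t)$, we have $E_sF\to E_0F$ in $L_2$ as $s\to0$. Indeed, on the event $|t+su|<\tau-|s|\max_I|u|$, the conditional density of $u$ given $t+su$ is exactly $\nu$. The complement of this event has probability $O(|s|)$. Boundedness and uniform continuity of $F$ give the claim.

For (a), the squared norm of the projection of $A$ onto the functions $qu+g(t+su)$ is

$$\|E_sA\|^2+\frac{\{E[A(u-E_su)]\}^2}{\|u-E_su\|^2}.$$

This tends to $\|E_0A\|^2$ as $s\to0$, because $A$ is odd in $t$. By (18), (a) holds for large $R$.

For (b), the minimum over $g$ is the quadratic form, evaluated at $(b,-1)$, of the Gram matrix of $A-E_sA$ and $B-E_sB$. At $s=0$ these two functions are orthogonal, since one is odd in $t$ and the other is even. The first is nonzero by (18). The second is nonzero because it is continuous and equals $\psi_0(u)-E\psi_0(u)$ at $t=0$. The Gram matrix is thus uniformly positive definite for small $|s|$. Fix $R$ so that both (a) and (b) hold.

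For (c), separate the odd and even parts in $t$:

$$\|bA-B+\psi_0(u-at)\|^2=\|bA(u,t)-A(u,at)\|^2+\varphi(a)^2,\qquad\varphi(a)=\|B(u,at)-B(u,t)\| .$$

The derivative $\partial_tB=\{\psi_0'(u+t)-\psi_0'(u-t)\}/2$ does not vanish identically on $I\times[-\tau,\tau]$, because $\psi_0'$ is not constant on $I$. Hence $\varphi(a)/|a-1|\to\|t\,\partial_tB\|>0$ as $a\to1$.

Suppose $\varphi(a)=0$ for some $a\ge0$ with $a\ne1$. Then $B(u,\theta t)=B(u,t)$ on $I\times[-\tau,\tau]$, where $\theta=a$ if $a<1$ and $\theta=1/a$ otherwise. Iterating gives $B(u,t)=B(u,0)$, a contradiction.

Since $\varphi$ is even and continuous, compactness now yields $\varphi(a)\ge c|a-x|$ on $[-R,R]$, where $x\in\{-1,1\}$ is nearest to $a$. Moreover, $A(u,xt)=xA(u,t)$ and $\psi_0$ is locally Lipschitz, so

$$\|bA(u,t)-A(u,at)\|\ge|b-x|\,\|A\|-C|a-x| .$$

These two inequalities prove (c). ∎

The last lemma uses the stable form of the PCP theorem due to Paradise (2021). This result is what makes $\lambda$ independent of the dimension. It provides constants $b_0$ and $c_0\in(0,1)$, and a polynomial-time map from Boolean circuits to 3-CNF formulas, with the following properties.

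- The map preserves the number of satisfying assignments, and each variable occurs in at most $b_0$ clauses.
- If the formula is unsatisfiable, every assignment violates at least a fraction $c_0$ of the clauses.
- If it is satisfiable, an assignment at relative Hamming distance $\theta$ from the set of satisfying assignments violates at least a fraction $c_0\theta$ of the clauses.

For $k\ge2$, define $\pi_1=1/2$, $\pi_j=1/\{2(k-1)\}$ for $j\ge2$, and $\|b\|_\pi^2=\sum_j\pi_jb_j^2$.

**Lemma 4.** *There are an absolute constant $C_0$ and a polynomial-time algorithm with the following property. Its input is a pair of circuits $\mathcal C_+,\mathcal C_-$, one uniquely satisfiable and the other unsatisfiable. Its output is a system of integer equations $w_l'x=r_l$, $l=1,\dots,M$, with a solution $x^*\in\{-1,1\}^k$. We have $x_1^*=1$ if and only if $\mathcal C_+$ is satisfiable. Moreover:*

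*(a) $\|w_l\|_1\le7$ for all $l$, and $M^{-1}\sum_l(w_l'b)^2\le C_0\|b\|_\pi^2$ for all $b\in\mathbb R^k$.*

*(b) $\|x-x^*\|_\pi^2\le C_0M^{-1}\sum_l(w_l'x-r_l)^2$ for all $x\in\{-1,1\}^k$.*

*Proof.* Apply Paradise's map to obtain formulas $\phi_+$ and $\phi_-$ on disjoint variables, and delete unused variables. Replace each formula by disjoint copies of itself so that both have the same number $m$ of clauses. This preserves uniqueness, bounded occurrence and the two violation bounds. Each formula now has at most $3m$ variables.

Introduce a selector variable $x_1$. Add the literal $\neg x_1$ to every clause of $\phi_+$, and the literal $x_1$ to every clause of $\phi_-$. For each variable $y$ of $\phi_+$, add the clause $x_1\vee y$. For each variable $y$ of $\phi_-$, add the clause $\neg x_1\vee y$. The selector thus activates one formula and forces all variables of the other to be true.

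The combined formula has $M\in[2m,8m]$ clauses and a unique satisfying assignment. Call a variable *wrong* if it differs from that assignment. If $x_1$ is wrong, at least $c_0m$ clauses are violated. If $x_1$ is right and $e$ variables are wrong, at least $c_0e/3$ clauses are violated.

Each clause has at most four literals. For each clause, introduce two fresh variables $z,z'\in\{0,1\}$ and the equation

$$\text{number of true literals}=1+z+2z' .$$

This equation has exactly one solution $(z,z')$ if the clause holds, and none otherwise. Code true as $1$ and false as $-1$, write each $0/1$ quantity as $(1\pm x_j)/2$, and multiply the equations by 2. We obtain an integer system with a unique solution $x^*$, with $\|w_l\|_1\le7$, and with $2M\le k-1\le5M$. Every variable except $x_1$ occurs in at most $b_0+1$ equations. The Cauchy–Schwarz inequality gives (a).

For (b), suppose $x$ violates $V$ equations. Then $\sum_l(w_l'x-r_l)^2\ge V$, and at most $V$ clauses are violated. If $x_1$ is wrong, then $V/M\ge c_0/8$, while $\|x-x^*\|_\pi^2\le4$.

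If $x_1$ is right, at most $3V/c_0$ original variables are wrong. A fresh variable can be wrong only if its equation is violated or its clause contains a wrong variable. Hence at most $CV$ variables are wrong in total, and $\|x-x^*\|_\pi^2\le CV/M$. ∎

The device of asking which of two instances is the satisfiable one goes back to Even, Selman and Yacobi (1984).
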